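\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}

\title{Newton Registration of Rough Images on Lie Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schr\"oter, Helmke and Sauer proved that Newton's method for rigid or volume-preserving affine registration converges locally quadratically if one image has three continuous derivatives. We show that generically fewer derivatives are needed. Let $\sigma$ be the sum of the Sobolev orders of the two images. After almost every polynomial perturbation of one image, Newton's method converges locally quadratically at all critical points if $\sigma>5/2$, although the Hessian need not be Lipschitz near them. For planar rigid motions the number $5/2$ cannot be lowered. For every $\sigma\ge2$, a multiscale variant reaches the order $\sigma+(n-3)/2$ on $SE(n)$ and $\sigma+(n-2)/2$ on $SA(n)$. These exponents are optimal in every dimension. In particular, one weak derivative of each image suffices for quadratically convergent registration of volumes.
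\end{abstract}

\section{Introduction}
We consider two gray-scale images $f,g:\R^n\to\R$, where $n\ge2$ and $g$ has compact support. To register them means to maximize the correlation
\begin{equation}\label{cost}
\Phi[f](M)=\int_{\R^n}f(Mx)g(x)\,dx,\qquad M=(A,t),\quad Mx=Ax+t,
\end{equation}
over a Lie group $G$. This group is either the Euclidean group $SE(n)$, where $A\in SO(n)$, or the special affine group $SA(n)$, where $A\in SL(n)$. For square integrable images the problem is equivalent to minimizing $\|f\circ M-g\|_{L^2}$. We ask how smooth the images must be for a Newton method to solve it quickly.

Schr\"oter, Helmke and Sauer \cite[Theorem 3.4]{SHS} applied the framework of H\"uper and Trumpf \cite{HT} to (\ref{cost}). They obtained local quadratic convergence at nondegenerate critical points for $f\in C^3$ and continuous $g$. As they observe, the third derivative enters the proof but not the algorithm. Manton \cite{Manton} showed that Newton methods on manifolds need only a pointwise condition on the Hessian at the critical point. The usual way to verify such a condition is a Lipschitz bound on the Hessian. For Sobolev images $f\in H^a$, $g\in H^b$, this bound holds if $\sigma:=a+b\ge3$, and it can fail for every smaller $\sigma$ (Remark \ref{nowhere}).

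Rough images are commonly treated by smoothing. Wakin et al.\ \cite{Wakin} proposed a coarse-to-fine Newton iteration for images with edges, and Vural and Frossard \cite{VF} studied the effect of smoothing on the estimation of translations. Nasihatkon and Kahl \cite{NK} bound the change of the correlation between resolutions. Recently, Kruse et al.\ \cite{Kruse} proved a conditional guarantee for a frequency-marched Newton method on $SO(3)$, in which the accuracy of the Newton steps is one of the assumptions. The last two works use bounds that are uniform in the transformation. For Sobolev images, bounds of this kind show that smoothing at scale $h$ displaces a nondegenerate critical point by $O(h^{\sigma-1})$.

The present paper uses the fact that the correlation obeys much better bounds at almost every point of $G$, and that generically all critical points are such points. Let $\sigma\ge2$, which makes $\Phi$ twice continuously differentiable, and put
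\begin{equation}\label{gamma}
\gamma=\frac{n-1}2\ \text{ for }SE(n),\qquad \gamma=\frac n2\ \text{ for }SA(n),\qquad q=\sigma+\gamma-1.
\end{equation}
Suppose that $g$ has no continuous symmetry; otherwise no critical point is nondegenerate. Theorem \ref{main} shows that the following holds at every critical point, once a Lebesgue-generic polynomial has been added to $f$.
\begin{itemize}
\item The Newton iteration, without any smoothing, converges locally quadratically if $\sigma>5/2$. The value $\sigma=5/2$ is admissible unless $G=SE(2)$.
\item A multiscale iteration converges locally with order $q$. Thus $f,g\in H^1$ is enough for quadratic convergence on every group except $SE(2)$. Under the hypotheses of \cite{SHS}, the order is $3$ on $SE(3)$ and $7/2$ on $SA(3)$.
\end{itemize}
Theorem \ref{sharp} gives lower bounds. The threshold $5/2$ is sharp on $SE(2)$. On every group, a multiscale step at scale $h$ attains the accuracy $O(h^q)$, and no method that sees $f$ only at this scale attains a larger exponent.

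The gain comes from averaging over the linear part of $M$. In the $L^2$ sense this mechanism is classical. It rests on a trace estimate as in \cite{AH} and is familiar from Mattila's intersection theorems \cite{Mattila}; see \cite{CMP,Dumas} for related smoothing effects. An $L^2$ bound does not suffice for Newton's method, whose iterates can land anywhere near the critical point. Our main technical result is therefore a maximal estimate, Lemma \ref{maximal}(b), which we prove with a standard decomposition into wave packets. The use of expansions at almost every point goes back to Calder\'on and Zygmund \cite{CZ}, and our notion of genericity follows Hunt, Sauer and Yorke \cite{HSY}.

\section{Local Parameterizations}
\subsection{Notation on the Groups}
We regard $G$ as a closed submanifold of $\R^{n\times n}\times\R^n$, of dimension $d$, with Haar measure $dA\,dt$. The Euclidean distance is denoted by $|M-M'|$, and $B(M,h)=\{M'\in G:|M'-M|\le h\}$. The function (\ref{cost}) is defined for all invertible $A$. We write $\partial^\alpha$ for partial derivatives in the entries of $(A,t)$ and set
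\[
|D^k\Phi|=\sum_{|\alpha|\le k}|\partial^\alpha\Phi|.
\]
Locally, this quantity bounds all derivatives of order at most $k$ in any chart of $G$, up to a constant. The norm of $L^2(\R^n)$ is $\|\cdot\|$, and $\check u(\xi)=\hat u(-\xi)=\int u(x)e^{\ii\xi\cdot x}dx$. The space of real polynomials on $\R^n$ of degree at most $\ell$ is $P_\ell$. The symmetry group of $g$ consists of the $M\in G$ that leave $g$ invariant.

\subsection{The Newton Iteration}
Let $\mu_M(X),\nu_M(X)\in G$ depend smoothly on $M\in G$ and on $X$ near $0\in\R^d$, and assume that
\begin{equation}\label{param}
\mu_M(0)=\nu_M(0)=M,\qquad D\mu_M(0)=D\nu_M(0)\ \text{ has rank }d.
\end{equation}
The exponential and QR parameterizations of \cite[Section 2]{SHS} form such a pair. The $(\mu,\nu)$ Newton iteration for a function $\Phi$ is
\begin{equation}\label{newton}
M_+=\nu_M\Big(-\big(\nabla^2(\Phi\circ\mu_M)(0)\big)^{-1}\nabla(\Phi\circ\mu_M)(0)\Big).
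\end{equation}
An iteration \emph{converges locally with order $s>1$} at $M^*$ if $M_+$ is defined and $|M_+-M^*|\le C|M-M^*|^s$ for all $M$ in a neighborhood of $M^*$. The next lemma is a form of Manton's criterion \cite{Manton}.

\begin{lemma}\label{criterion}
Let $M^*$ be a nondegenerate critical point of $\Phi\in C^2(G)$, and let $\phi$ represent $\Phi$ in a chart centered at $M^*$. Then (\ref{newton}) converges locally quadratically at $M^*$ if and only if
\begin{equation}\label{crit}
\nabla^2\phi(y)\,y-\nabla\phi(y)=O(|y|^2).
\end{equation}
This holds in particular if $\nabla^2\phi(y)-\nabla^2\phi(0)=O(|y|)$.
\end{lemma}

\begin{proof}
If $M$ has coordinates $y$, then both $\mu_M(X)$ and $\nu_M(X)$ have coordinates $y+PX+O(|X|^2)$, with the same invertible matrix $P=P(y)$. The gradient in (\ref{newton}) is $P^\top\nabla\phi(y)$. Since $\nabla\phi(y)=O(|y|)$, the Hessian is $P^\top(\nabla^2\phi(y)+O(|y|))P$. Hence $M_+$ has coordinates
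\[
\nabla^2\phi(y)^{-1}\big(\nabla^2\phi(y)y-\nabla\phi(y)\big)+O(|y|^2),
\]
which gives the equivalence. The last assertion follows from $\nabla\phi(y)=\int_0^1\nabla^2\phi(sy)y\,ds$.
\end{proof}

The proof is unaffected if the Hessian is modified by a term of the size of the gradient, as is done in \cite{SHS}.

\section{Newton Methods for Sobolev Images}
Throughout this section $f\in H^a(\R^n)$ and $g\in H^b(\R^n)$, where $a,b\ge0$, $\sigma=a+b\ge2$, and $g$ has compact support. Fix an even smooth function $\rho:\R^n\to[0,1]$ with $\rho=1$ for $|\xi|\le1$ and $\rho=0$ for $|\xi|\ge2$. Let $S_J$ be the Fourier multiplier $\rho(2^{-J}\xi)$, which smooths an image at scale $2^{-J}$. Put $f_0=S_0f$ and $f_j=S_jf-S_{j-1}f$ for $j\ge1$, and write
\[
\Phi=\Phi[f],\qquad \Phi_j=\Phi[f_j],\qquad \Phi^J=\Phi[S_Jf]=\sum_{j=0}^J\Phi_j.
\]
Each $\Phi_j$ is smooth, and $\Phi^J\to\Phi$ pointwise.

\subsection{Estimation of Gradient and Hessian}
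The first lemma measures the effect of averaging over $A$. It is the only place in this section where the two groups are treated differently.

\begin{lemma}\label{average}
Let $\mathcal A$ be a compact subset of $SO(n)$ or $SL(n)$, respectively, and let $1\le N\le\sqrt R$. Divide the annulus $\{R/2\le|\xi|\le2R\}$ into cells $\theta$ by a cubical grid of mesh $R/N$. If $u\in L^2$ is supported in a cube of side $1/N$, then
\[
W_u(\xi)=\int_{\mathcal A}|\check u(A^\top\xi)|^2dA
\qquad\text{satisfies}\qquad
\sum_\theta\sup_\theta W_u\le CN^{-n}\Big(\frac{N^2}R\Big)^{2\gamma}\|u\|^2,
\]
where $C$ depends only on $n$ and $\mathcal A$.
\end{lemma}

\begin{proof}
We enlarge $\mathcal A$ so that it is invariant under left multiplication by $SO(n)$. Then $W_u$ is radial.

On $SL(n)$ the map $A\mapsto A^\top e_1\in\R^n$ is a submersion, so the image of $dA|_{\mathcal A}$ has a bounded density. On the annulus we therefore have
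\[
W_u(\xi)\le C\int_{\R^n}|\check u(|\xi|y)|^2dy\le CR^{-n}\|u\|^2.
\]
There are $O(N^n)$ cells and $2\gamma=n$, which proves the claim.

On $SO(n)$ we have $W_u(\xi)=Y(|\xi|)$, where $Y(s)$ is the mean of $|\check u|^2$ over the sphere of radius $s$. Translating $u$ does not change $|\check u|$. Thus we may center the cube at $0$, and then $\|\nabla\check u\|\le CN^{-1}\|u\|$. Polar coordinates and the Cauchy--Schwarz inequality give
\[
\int_{R/2}^{2R}Y\,ds\le CR^{1-n}\|u\|^2,\qquad \int_{R/2}^{2R}|Y'|\,ds\le CR^{1-n}N^{-1}\|u\|^2.
\]
Divide $[R/2,2R]$ into $\lceil N\rceil$ equal intervals. Each of the corresponding shells meets $O(N^{n-1})$ cells. On each interval, $\sup Y$ is at most the mean of $Y$ plus the integral of $|Y'|$. It follows that
\[
\sum_\theta\sup_\theta W_u\le CN^{n-1}\Big(\frac NR+\frac1N\Big)R^{1-n}\|u\|^2\le CN^{n-2}R^{1-n}\|u\|^2.
\]
This is the claim, because $2\gamma=n-1$.
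\end{proof}

We now estimate the derivatives of $\Phi_j$. Part (b) below improves on the uniform bound (a) in most balls of radius smaller than $2^{-j/2}$. This radius is the origin of the number $5/2$.

\begin{lemma}\label{maximal}
There are $c_j\ge0$ with $\sum c_j<\infty$ such that the following holds for every compact $K\subset G$, every $k\ge0$ and all $R=2^j$, $j\ge1$. The constants do not depend on $j$ or $h$.
\begin{itemize}
\item[(a)] $\sup_K|D^k\Phi_j|\le Cc_jR^{k-\sigma}$. The same is true for compact $K\subset GL(n)\times\R^n$.
\item[(b)] For $1/R\le h\le1$,
\[
\Big\|\sup_{B(\,\cdot\,,h)}|D^k\Phi_j|\Big\|_{L^2(K)}\le Cc_jR^{k-\sigma}\min(1,h^2R)^\gamma.
\]
\end{itemize}
In particular, $\Phi\in C^2$ and $\Phi^J\to\Phi$ in $C^2$ on compact sets.
\end{lemma}

\begin{proof}
We first isolate the frequencies of size $R$ in $g$ without losing compact support. Take $\kappa_0\in C_c^\infty$ with $\check\kappa_0>0$, for instance a Gaussian times the autocorrelation of a bump function. Put $\kappa=\Delta^l\kappa_0$ with $2l>b$, and define $u_j$ by $\check u_j(\xi)=\check\kappa(\xi/R)\check g(\xi)$. The $u_j$ are supported in a fixed ball. The function $\check\kappa$ decays rapidly, vanishes to order $2l$ at $0$, and has no other zero. Hence $\sum_j2^{2jb}|\check\kappa(2^{-j}\xi)|^2\le C|\xi|^{2b}$, and $\sum_j2^{2jb}\|u_j\|^2<\infty$. Since also $\sum_j2^{2ja}\|f_j\|^2<\infty$, the numbers
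\[
c_j=2^{j\sigma}\|f_j\|\,\|u_j\|
\]
are summable.

By Fourier inversion, $\Phi_j$ has the form
\begin{equation}\label{model}
\mathcal I(M)=\iint F(\xi)\,w(A,\xi)\,e^{\ii\xi\cdot Mx}u(x)\,dx\,d\xi
=\int F(\xi)\,w(A,\xi)\,\check u(A^\top\xi)\,e^{\ii\xi\cdot t}d\xi,
\end{equation}
with $F=\hat f_j$, $u=u_j$ and $w=(2\pi)^{-n}/\check\kappa(A^\top\xi/R)$. Here $F$ is supported in the annulus of Lemma \ref{average}. On this annulus all $A$-derivatives of $w$ are bounded, uniformly in $R$ and for $A$ in compact subsets of $GL(n)$. A partial derivative in $M$ either falls on $w$, or multiplies $F$ by a coordinate of $\ii\xi$ and possibly $u$ by a coordinate of $x$. Thus it preserves the form (\ref{model}) and costs at most a factor $CR$. It suffices to show that
\begin{equation}\label{goal}
\sup_K|\mathcal I|\le C\|F\|\|u\|,\qquad
\Big\|\sup_{B(\,\cdot\,,h)}|\mathcal I|\Big\|_{L^2(K)}\le C(h^2R)^\gamma\|F\|\|u\|\quad\text{for }R^{-1}\le h\le R^{-1/2}.
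\end{equation}
Indeed, for $h>R^{-1/2}$ part (b) follows from (a), applied to the compact set $K'=\bigcup_{M\in K}B(M,2)$. The first bound in (\ref{goal}) is the Cauchy--Schwarz inequality.

For the second bound put $N=Rh\in[1,\sqrt R]$. Use the cells $\theta$ of Lemma \ref{average}, whose mesh is $1/h$, and choose points $\xi_\theta\in\theta$. Cover the support of $u$ by $O(N^n)$ disjoint cubes $Q$ of side $1/N$ with bounded centers $x_Q$. Then $|\mathcal I|\le\sum_{\theta,Q}|v_{\theta,Q}|$, where
\[
v_{\theta,Q}(M)=\int_\theta\int_QF(\xi)w(A,\xi)e^{\ii\Theta}u(x)\,dx\,d\xi,\qquad \Theta=\xi\cdot Mx-\xi_\theta\cdot Mx_Q.
\]
The phase $\Theta$ is linear in $M$, and
\[
h\frac{\partial\Theta}{\partial t_r}=h(\xi-\xi_\theta)_r,\qquad
h\frac{\partial\Theta}{\partial A_{rs}}=\frac{\xi_r}R\,N(x-x_Q)_s+h(\xi-\xi_\theta)_r\,(x_Q)_s.
\]
The factors $h(\xi-\xi_\theta)$, $\xi/R$ and $N(x-x_Q)$ are bounded on $\theta\times Q$. Put $u_{Q,\beta}=(N(x-x_Q))^\beta u1_Q$. For $|\alpha|\le d$ we obtain
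\[
h^{|\alpha|}|\partial^\alpha v_{\theta,Q}(M)|\le\sum_{|\beta|\le d}\Big|\int_\theta F(\xi)\,w_{\alpha\beta\theta Q}(A,\xi)\,\check u_{Q,\beta}(A^\top\xi)\,e^{\ii\xi\cdot t}d\xi\Big|,
\]
with uniformly bounded amplitudes that do not depend on $t$. Let $\mathcal A$ be the set of linear parts of elements of $K'$. Plancherel's theorem in $t$, followed by integration over $\mathcal A$, yields
\begin{equation}\label{planch}
h^{|\alpha|}\|\partial^\alpha v_{\theta,Q}\|_{L^2(K')}\le C\|F1_\theta\|\sum_{|\beta|\le d}\Big(\sup_\theta W_{u_{Q,\beta}}\Big)^{1/2}.
\end{equation}

For smooth $v$ and $M\in K$, the Sobolev inequality on coordinate balls of radius comparable to $h$ gives
\[
\sup_{B(M,h)}|v|^2\le Ch^{-d}\sum_{|\alpha|\le d}h^{2|\alpha|}\int_{B(M,2h)}|\partial^\alpha v|^2.
\]
Integrating over $M\in K$, we see that the right side of (\ref{planch}) also bounds the $L^2(K)$ norm of $\sup_{B(\cdot,h)}|v_{\theta,Q}|$, up to a constant. Now sum over $\theta$, using the Cauchy--Schwarz inequality and Lemma \ref{average}, and then sum over $Q$:
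\[
\Big\|\sup_{B(\,\cdot\,,h)}|\mathcal I|\Big\|_{L^2(K)}
\le C\|F\|\,N^{-n/2}\Big(\frac{N^2}R\Big)^\gamma\sum_Q\|u1_Q\|
\le C\Big(\frac{N^2}R\Big)^\gamma\|F\|\|u\|.
\]
Since $N^2/R=h^2R$, this proves (\ref{goal}). The last assertion of the lemma follows from (a) with $k=2$.
\end{proof}

\begin{lemma}\label{ae}
There is a null set $E\subset G$ such that every $M^*\in G\setminus E$ has the following properties.
\begin{itemize}
\item[(a)] If $\sigma>5/2$, or if $\sigma=5/2$ and $\gamma>1/2$, then $\partial^\alpha\Phi(M)-\partial^\alpha\Phi(M^*)=O(|M-M^*|)$ for $|\alpha|\le2$, as $M\to M^*$ in $G$.
\item[(b)] For all integers $k\ge0$ and $L\ge1$,
\[
\sum_{j\ge0}2^{j(q+1-k)}\sup_{B(M^*,L2^{-j})}|D^k\Phi_j|<\infty.
\]
\end{itemize}
\end{lemma}

\begin{proof}
For (a) and $j\ge1$, define
\[
\Lambda_j(M^*)=\sup_{B(M^*,2^{1-j})}|D^3\Phi_j|+\sum_{i=0}^j2^i\sup_{B(M^*,2^{-i})}|D^2\Phi_j|.
\]
By Lemma \ref{maximal}(b),
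\[
\|\Lambda_j\|_{L^2(K)}\le Cc_j\Big(2^{j(3-\sigma-\gamma)}+2^{j(2-\sigma)}\sum_{i=0}^j2^i\min(1,2^{j-2i})^\gamma\Big).
\]
The inner sum is $O(2^{j/2})$ if $\gamma>1/2$ and $O(j2^{j/2})$ if $\gamma=1/2$. So the norm is $O(c_j2^{j(5/2-\sigma)})$, with an additional factor $j$ in the second case. Under the hypothesis of (a) these norms are summable. Hence $\sum_j\Lambda_j(M^*)<\infty$ for almost every $M^*$.

Fix such a point and let $\delta=|M-M^*|$ be small. Then $M^*$ and $M$ are joined in $G$ by a path of length at most $2\delta$. We claim that
\[
|\partial^\alpha\Phi_j(M)-\partial^\alpha\Phi_j(M^*)|\le4\delta\Lambda_j(M^*)\qquad(|\alpha|\le2).
\]
If $\delta\le2^{-j}$, integrate along the path and use the first term of $\Lambda_j$. Otherwise $2^{-i-1}<\delta\le2^{-i}$ for some $i<j$, and the $i$th term of the sum gives the bound. Summing over $j$ and adding the smooth function $\Phi_0$ proves (a).

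In (b), the $j$th term has $L^2(K)$ norm at most $CL^{2\gamma}c_j$ as soon as $j\ge1$ and $L2^{-j}\le1$, by Lemma \ref{maximal}(b) and (\ref{gamma}). So the series converges almost everywhere. Only countably many choices of $k$, $L$ and $K$ are needed.
\end{proof}

Since $\rho=1$ near $0$, we have $S_Jp=p$ for every polynomial $p$. Replacing $f$ by $f+p$ therefore changes only the smooth term $\Phi_0$. Lemmas \ref{maximal} and \ref{ae} remain true, \emph{with the same set $E$}. From now on $\Phi$, $\Phi_j$ and $\Phi^J$ refer to $f+p$.

\subsection{The Multiscale Newton Algorithm}
To exploit Lemma \ref{ae}(b), we smooth the image at a scale comparable to the current error. Coupling a smoothing parameter to the residual is a known device in nonsmooth Newton methods; see \cite{CQS}. Fix an integer $m\ge2$ and assume that $\nu_M(X)=\mu_M(X)+O(|X|^m)$, locally uniformly in $M$. For $m=2$ this follows from (\ref{param}). For larger $m$ one may use the QR parameterization for both maps.

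\begin{center}
\fbox{\parbox{0.92\textwidth}{
\textbf{Table 3.1: Multiscale Registration Algorithm of Degree $m$ on $G$}\\[2mm]
Step 1. Choose a starting point $M\in G$.\\[2mm]
Step 2. Compute $\delta=|\nabla(\Phi\circ\mu_M)(0)|$. If $\delta=0$, stop with $M_+=M$. Otherwise let $J\ge0$ be the least integer with $2^{-J}\le\delta$.\\[2mm]
Step 3. For $V=\nabla(\Phi^J\circ\mu_M)$, compute the Taylor polynomial $T$ of degree $m-1$ at $0$, and put $\mathcal H=V'(0)$.\\[2mm]
Step 4. Set $X_0=0$ and $X_{i+1}=X_i-\mathcal H^{-1}T(X_i)$ for $0\le i\le m-2$.\\[2mm]
Step 5. Replace $M$ by $M_+=\nu_M(X_{m-1})$ and return to Step 2.
}}
\end{center}

We call the computation of $M_+$ in Steps 3--5 a \emph{step of level $J$}. It uses only $g$ and $S_J(f+p)$. For $m=2$ it is the step (\ref{newton}) for the smoothed image, and for $m=3$ it is Chebyshev's method.

\begin{lemma}\label{step}
Let $M^*\notin E$ be a nondegenerate critical point of $\Phi$, and let $L\ge1$. For all large $J$ and all $M\in B(M^*,L2^{-J})$, the step of level $J$ is defined and
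\[
|M_+-M^*|\le C\,2^{-J\min(m,q)},
\]
with $C$ independent of $J$ and $M$.
\end{lemma}

\begin{proof}
Put $h=2^{-J}$ and $s=\min(m,q)\ge3/2$. For large $J$ there is $X^*$ with $\mu_M(X^*)=M^*$ and $|X^*|\le L'h$, and $\mu_M$ maps the ball $\mathcal B=\{|X|\le2L'h\}$ into $B(M^*,L''h)$. Here $L'$ and $L''$ are constants. Since $\Phi^J\to\Phi$ in $C^2$ and $M^*$ is nondegenerate, $\mathcal H^{-1}$ exists and is bounded.

The differential of $\Phi$ along $G$ vanishes at $M^*$. So the differential of $\Phi^J$ at $M^*$ equals that of $-\sum_{j>J}\Phi_j$, and Lemma \ref{ae}(b) with $k=1$ gives
\begin{equation}\label{bias}
|V(X^*)|\le Ch^q.
\end{equation}
For $j\le J$ we have $B(M^*,L''h)\subset B(M^*,L''2^{-j})$. On the smaller ball the same lemma gives $|D^{k+1}\Phi_j|\le\epsilon_j2^{j(k-q)}$ with a summable sequence $(\epsilon_j)$. Summing over $j\le J$, we find
\begin{equation}\label{ders}
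\sup_{\mathcal B}|V^{(k)}|\le C\max(1,h^{q-k}),\qquad 1\le k\le m.
\end{equation}
By (\ref{bias}), (\ref{ders}) and Taylor's formula, $|T(X^*)|\le Ch^s$. With $\lambda=\min(1,q-1)>0$, we also have on $\mathcal B$
\[
|T'(X)-\mathcal H|\le C\sum_{k=2}^{m-1}h^{k-1}\max(1,h^{q-k})\le Ch^\lambda.
\]
As long as $X_i\in\mathcal B$, these two bounds imply
\[
|X_{i+1}-X^*|\le Ch^\lambda|X_i-X^*|+Ch^s.
\]
For small $h$ it follows inductively that all $X_i$ lie in $\mathcal B$, and that $|X_{m-1}-X^*|\le C(h^{1+(m-1)\lambda}+h^s)$. Now $1+(m-1)\lambda\ge s$, and replacing $\mu_M$ by $\nu_M$ costs $O(h^m)$. This proves the lemma.
\end{proof}

We can now prove the main result. The appendix supplies the fact that generic critical points avoid $E$.

\begin{theorem}\label{main}
Let $G=SE(n)$ or $SA(n)$ with $n\ge2$. Let $f\in H^a(\R^n)$ and $g\in H^b(\R^n)$, where $a,b\ge0$ and $\sigma=a+b\ge2$. Suppose that $g$ has compact support and a discrete symmetry group. Then there is $\ell_0$, depending only on $g$ and $G$, with the following property. For every $\ell\ge\ell_0$ and almost every $p\in P_\ell$, all critical points of $\Phi[f+p]$ are nondegenerate, and at each of them:
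\begin{itemize}
\item[(a)] The Newton iteration (\ref{newton}) converges locally quadratically if $\sigma>5/2$, or if $\sigma=5/2$ and $G\ne SE(2)$.
\item[(b)] The algorithm of Table 3.1 converges locally with order $\min(m,\sigma+\gamma-1)$. In particular, for $m=2$ it converges locally quadratically if $G\ne SE(2)$ or $\sigma\ge5/2$.
\end{itemize}
\end{theorem}

\begin{proof}
Apply Lemma \ref{generic} to $\Phi[f]\in C^2(G)$ and the null set $E$ of Lemma \ref{ae}. For almost every $p$, each critical point $M^*$ of $\Phi[f+p]$ is nondegenerate and lies outside $E$. Note that $\gamma=1/2$ for $SE(2)$ and $\gamma\ge1$ for all other groups.

Under the hypothesis of (a), Lemma \ref{ae}(a) gives $\nabla^2\phi(y)-\nabla^2\phi(0)=O(|y|)$ in any chart centered at $M^*$. So Lemma \ref{criterion} applies.

For (b), nondegeneracy implies that the number $\delta$ in Step 2 is comparable to $|M-M^*|$ for $M$ near $M^*$. The same is then true of $2^{-J}$, and Lemma \ref{step} gives the claim.
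\end{proof}

\begin{remark}
If $\sigma\ge3$, then $\Phi\in C^3$ by Lemma \ref{maximal}(a), so (a) holds at every nondegenerate critical point without perturbation. This contains the statement of \cite[Theorem 3.4]{SHS} on the cost (\ref{cost}), because $C^3_c\subset H^3$ and $C_c\subset H^0$.

The perturbation $p$ can be arbitrarily small. For critical points in a given compact subset of $G$, it can also be multiplied by a smooth cutoff that equals $1$ on a large ball. This does not change $\Phi$ near that subset, and by Lemma \ref{maximal}(a) a summand in $C_c^\infty$ does not affect Lemma \ref{ae}.
\end{remark}

\begin{remark}\label{resolution}
Let $m\ge q$ and let $J_0$ be large. Start in $B(M^*,2^{-J_0})$ and perform steps of levels $J_0,J_0+1,\dots,J$. By Lemma \ref{step}, the result is within $O(2^{-Jq})$ of $M^*$, and the steps use only $g$ and $S_J(f+p)$. For $H^1$ volumes and rigid motions, resolution $h$ thus gives the accuracy $O(h^2)$. The uniform bound of Lemma \ref{maximal}(a) gives only $o(h)$.
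\end{remark}

\section{Registration of Oscillating Images}
We now show that the exponents in Theorem \ref{main} are optimal in the sense described in the introduction. The order of an iteration can always be raised formally by composing steps. For this reason we also prove a lower bound on the accuracy attainable at a given resolution, which applies to every method. Fix $a,b\ge0$ with $\sigma=a+b\ge2$.

\subsection{Construction of the Images}
Let $\Omega$ be an open cube centered at $e_1$ whose closure lies in $\{|x-e_1|<1/8\}$. Let $\chi\ge0$ be smooth and positive exactly on $\Omega$. Let $\eta$ be a positive Schwartz function with $\hat\eta$ supported in $\{|\xi|\le1/8\}$; one may convolve a Gaussian with the square of a real band-limited Schwartz function. Put $\psi(x)=|x|$ for $SE(n)$ and $\psi(x)=|x|^2/2$ for $SA(n)$. For a sequence $z=(z_j)_{j\ge1}$ in the closed complex unit disc, define
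\begin{equation}\label{example}
g=\chi\Big(2+\sum_{j\ge1}j^{-2}2^{-jb}\cos(2^j\psi)\Big),\qquad
f_z=\eta\sum_{j\ge1}j^{-2}2^{-ja}\Re\big(z_je^{\ii2^jx_1}\big).
\end{equation}
Both series converge uniformly, and they converge absolutely in $H^b$ and $H^a$, respectively. The support of $g$ is the cube $\overline\Omega$, so its symmetry group is finite. Hence Theorem \ref{main} applies.

Let $I$ be the identity of $G$. Choose $\epsilon>0$ so small that $U'=B(I,2\epsilon)$ contains no other symmetry of $g$ and $A^\top e_1\in\Omega$ on $U'$. Put $U=\{M\in G:|M-I|<\epsilon\}$. We have
\[
\Phi[f_z]=\sum_{j\ge1}\Re(z_jw_j),\qquad w_j(M)=j^{-2}2^{-ja}\int\eta(Mx)\,e^{\ii2^j(Mx)_1}g(x)\,dx.
\]

\begin{lemma}\label{phase}
There is $c>0$ such that for all large $j$ and all $M\in U'$,
\[
|w_j(M)|\ge cj^{-4}2^{-j(q+1)},\qquad|\partial_{t_1}w_j(M)|\ge cj^{-4}2^{-jq}.
\]
\end{lemma}

\begin{proof}
Put $R=2^j$ and $\omega=A^\top e_1$, so that $(Mx)_1=\omega\cdot x+t_1$. Inserting the series for $g$ produces integrals with the phases $R\omega\cdot x$ and $R\omega\cdot x\pm2^i\psi$. On $\Omega$, the vectors $\omega$ and $\nabla\psi$ have lengths in $[7/8,9/8]$ and a positive inner product. Except for $R(\omega\cdot x-\psi)$, each of these phases therefore has a gradient of length at least $\frac5{16}R$, respectively $\frac5{16}\max(R,2^i)$. Repeated integration by parts shows that their total contribution is $O(R^{-k})$ for every $k$. The remaining term of $w_j$ is
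\[
\tfrac12j^{-4}R^{-\sigma}e^{\ii Rt_1}\int\eta(Mx)\chi(x)\,e^{\ii R(\omega\cdot x-\psi(x))}dx.
\]

We evaluate the integral by stationary phase \cite[Theorem 7.7.5]{Hor}, uniformly in $M\in U'$. For $SA(n)$ the only stationary point is $x=\omega$, and the Hessian is minus the identity. The modulus of the integral is
\[
(2\pi/R)^{n/2}\big(\eta(M\omega)\chi(\omega)+O(1/R)\big).
\]
For $SE(n)$ we have $|\omega|=1$. Write $x=sy$ with $|y|=1$. For fixed $s$, the phase $s(\omega\cdot y-1)$ on the sphere has only one relevant stationary point, $y=\omega$. Its value there is $0$ and its Hessian is $-s$ times the identity. Integrating the expansion over $s$ gives the modulus
\[
(2\pi/R)^{(n-1)/2}\Big(\int_0^\infty\eta(M(s\omega))\chi(s\omega)s^{(n-1)/2}ds+O(1/R)\Big).
\]
In both cases the leading coefficient is positive and continuous on the compact set $U'$. Since $\sigma+\gamma=q+1$, the first inequality follows.

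Finally, $\partial_{t_1}w_j-\ii Rw_j$ is the same integral as $w_j$ with $\partial_1\eta$ in place of $\eta$. By the same expansion it is $O(j^{-4}R^{-q-1})$. This gives the second inequality.
\end{proof}

\subsection{Optimality of the Exponents}
In the following theorem, ``almost every $(z,p)$'' refers to independent $z_j$ that are uniform on the unit disc, and to Lebesgue measure on $P_\ell$.

\begin{theorem}\label{sharp}
Let $g$ and $f_z$ be given by (\ref{example}), and let $\ell$ be large. There is a nonempty open set of $p\in P_\ell$ for which $\Phi[f_z+p]$ has a local maximum in $U$ for every $z$. Moreover:
\begin{itemize}
\item[(a)] Let $G=SE(2)$, $\sigma<5/2$ and $z_j=1$ for all $j$. For every polynomial $p$, the iteration (\ref{newton}) fails to converge locally quadratically at each nondegenerate critical point in $U$.
\item[(b)] For each $J$, let $\mathcal L_J$ be a list of at most $2^{\sqrt J}$ points of $G$, computed by any measurable rule from $g$ and $S_J(f_z+p)$. Then for almost every $(z,p)$, each critical point $M^*\in U$ satisfies
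\[
2^{Jq'}\operatorname{dist}(M^*,\mathcal L_J)\to\infty\qquad\text{for all }q'>q.
\]
\item[(c)] For every $m$ and almost every $(z,p)$, the algorithm of Table 3.1 does not converge locally with an order greater than $q$ at any nondegenerate critical point in $U$.
\end{itemize}
\end{theorem}

\begin{proof}
By the Cauchy--Schwarz inequality and the choice of $\epsilon$, we have $\Phi[g](I)>\max_{\partial U}\Phi[g]$. The inequality persists for $\Phi[p_0]$ if the polynomial $p_0$ approximates $g$ well enough on a large ball. The functions $\Phi[f_z]$ are bounded uniformly in $z$. So the inequality also holds for $\Phi[f_z+p]$ whenever $p$ is close to a fixed large multiple of $p_0$. This gives the local maximum.

(a) Suppose that the convergence is quadratic at $M^*=(A^*,t^*)\in U$. Let $\varphi(\tau)$ be the value of $\Phi[f_z+p]$ at $(A^*,t^*+\tau e_1)$, and choose a chart in which this line is a coordinate axis. Then (\ref{crit}) gives $\tau\varphi''(\tau)-\varphi'(\tau)=O(\tau^2)$, that is, $(\varphi'(\tau)/\tau)'=O(1)$. Since $\varphi'(\tau)/\tau\to\varphi''(0)$, we conclude that
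\begin{equation}\label{expansion}
\varphi(\tau)=\text{a quadratic polynomial}+O(|\tau|^3)\qquad(\tau\to0).
\end{equation}
Let $\zeta$ be a Schwartz function on $\R$ with $\check\zeta(s)=1$ for $|s-1|\le1/8$ and $\check\zeta(s)=0$ for $|s-1|\ge1/4$. All moments of $\zeta$ vanish, and $\varphi$ grows at most polynomially. So (\ref{expansion}) implies
\[
\int\varphi(2^{-j}\tau)\zeta(\tau)\,d\tau=O(2^{-3j}).
\]
On the other hand, $\tau\mapsto w_i(A^*,t^*+\tau e_1)$ has its frequencies in $[2^i-\frac18,2^i+\frac18]$. Hence the integral annihilates $\Phi[p]$, all $\overline{w_i}$, and all $w_i$ with $i\ne j$, and it equals $\frac12w_j(M^*)$. This contradicts Lemma \ref{phase}, because $q+1=\sigma+\frac12<3$.

(b) Fix $p$ and a rational $r>q$, and write $\Phi=\Phi[f_z+p]$. The image $S_Jf_z$ depends only on $z_1,\dots,z_{J+1}$. Condition on all $z_i$ with $i\ne J+2$; this fixes $\mathcal L_J$. For $M\in\mathcal L_J\cap U'$, the number $\partial_{t_1}\Phi(M)$ is a constant plus $\Re(z_{J+2}\partial_{t_1}w_{J+2}(M))$. By Lemma \ref{phase}, for large $J$ the probability that
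\[
|\partial_{t_1}\Phi(M)|\le2^{-Jr}\quad\text{for some }M\in\mathcal L_J\cap U'
\]
is at most $C2^{\sqrt J}J^42^{-J(r-q)}$. These bounds are summable. By the Borel--Cantelli lemma and Fubini's theorem, for almost every $(z,p)$ and every rational $r>q$ the event occurs only finitely often.

The function $\partial_{t_1}\Phi$ is Lipschitz on $U'$ and vanishes at $M^*$. Points outside $U'$ have distance at least $\epsilon$ from $M^*$. Thus $\operatorname{dist}(M^*,\mathcal L_J)\ge c2^{-Jr}$ for all large $J$, with some $c>0$. It remains to choose $r<q'$.

(c) Fix a dense sequence in $G$. Let $\mathcal L_J$ consist of all points that can be reached from one of its first $J$ terms by at most $J^{1/3}$ steps, each of level at most $J$. This list is determined by $g$ and $S_J(f_z+p)$. It has at most $J(J+2)^{J^{1/3}}\le2^{\sqrt J}$ elements for large $J$, so (b) applies.

Suppose that the algorithm has order $q'>q$ at $M^*$. Start it at a term of the dense sequence close to $M^*$, and denote the iterates and levels by $M_k$ and $J_k$. If it reaches $M^*$ after finitely many steps, then $M^*\in\mathcal L_J$ for all large $J$, contrary to (b). Otherwise $2^{-J_k}$ is comparable to $|M_k-M^*|$, so $J_k$ is eventually increasing and $k=O(\log J_k)$. Hence $M_{k+1}\in\mathcal L_{J_k}$ for large $k$, while $|M_{k+1}-M^*|\le C2^{-J_kq'}$. This again contradicts (b).
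\end{proof}

\begin{remark}\label{nowhere}
Theorem \ref{main} cannot be obtained from a local Lipschitz bound on the Hessian. Let $\sigma<3$ and $z_j=1$. In the $j$th term of $g$, replace $\psi$ by $\omega_j\cdot x$, where $(\omega_j)$ runs through a countable dense subset of $\{A^\top e_1:M\in U\}$ and takes each value infinitely often. If $A^\top e_1=\omega_j$, the main integral in Lemma \ref{phase} does not oscillate. So on a dense subset of $U$ we have $|w_j(M)|\ge cj^{-4}2^{-j\sigma}$ for infinitely many $j$. The test with $\zeta$ rules out (\ref{expansion}) at all these points. Thus, whatever $p$ is, the Hessian is Lipschitz on no open subset of $U$. Theorem \ref{main} nevertheless applies to these images, and local maxima in $U$ exist as before.
\end{remark}

\section{Conclusions}
For generic images, the total smoothness required for quadratic convergence of Newton registration drops from three derivatives to any number above $5/2$. If each step is taken on a suitably smoothed image, it drops to two on every group except $SE(2)$. More generally, resolution $h$ determines the critical points to within $O(h^{\sigma+\gamma-1})$. The algorithm of Table 3.1 attains this exponent, and no method exceeds it.

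These results are local, and they assume that the integrals are evaluated exactly. They do not cover special pairs such as $f=g$ without a perturbation. For the unsmoothed iteration two questions remain open: the endpoint $\sigma=5/2$ on $SE(2)$, and the exact threshold on the other groups.

\section{Appendix: Generic position of the critical points}
The following lemma is a variant of the usual parametric transversality argument. It needs only a $C^2$ cost function, and it also keeps the critical points away from a prescribed null set. We allow $g$ to be a measure and write $\Phi[p](M)=\int p(Mx)\,dg(x)$.

\begin{lemma}\label{generic}
Let $g$ be a finite signed measure with compact support and a discrete symmetry group. There is $\ell_0$ such that the following holds for every $\ell\ge\ell_0$, every $\Phi\in C^2(G)$ and every null set $E\subset G$. For almost every $p\in P_\ell$, all critical points of $\Phi+\Phi[p]$ are nondegenerate and lie outside $E$.
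\end{lemma}

\begin{proof}
Regard the elements $Z$ of the Lie algebra of $G$ as affine vector fields on $\R^n$. The subspaces
\[
\mathfrak h_\ell=\Big\{Z:\int\nabla p\cdot Z\,dg=0\ \text{ for all }p\in P_\ell\Big\}
\]
decrease with $\ell$, so they are constant from some $\ell_0$ on. Let $Z\in\mathfrak h_{\ell_0}$. For every polynomial $p$,
\[
\frac d{d\tau}\int p\circ e^{\tau Z}\,dg=\int\nabla(p\circ e^{\tau Z})\cdot Z\,dg=0.
\]
A compactly supported measure is determined by its moments. Hence every $e^{\tau Z}$ is a symmetry of $g$, and $Z=0$.

Now let $\ell\ge\ell_0$ and $M\in G$. The derivative of $\Phi[p]$ along $Me^{\tau Z}$ at $\tau=0$ is $\int\nabla(p\circ M)\cdot Z\,dg$. Since $p\mapsto p\circ M$ is a bijection of $P_\ell$, this vanishes for all $p\in P_\ell$ only if $Z=0$. Thus the linear map $p\mapsto d\Phi[p](M)\in T_M^*G$ is onto.

It follows that $G$ is covered by countably many charts of the following kind. For a suitable splitting $p=(p_1,p_2)$ of the coefficients, with $p_1\in\R^d$, the gradient of $\Phi+\Phi[p]$ in the chart is
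\[
\nabla\phi(y)+L_1(y)p_1+L_2(y)p_2,
\]
where $L_1,L_2$ are smooth and $L_1(y)$ is invertible. Define
\[
\Gamma(y,p_2)=-L_1(y)^{-1}\big(\nabla\phi(y)+L_2(y)p_2\big),\qquad \Xi(y,p_2)=\big(\Gamma(y,p_2),p_2\big)\in P_\ell.
\]
A point $y$ is critical for $p$ exactly if $p=\Xi(y,p_2)$. Differentiating the identity $\nabla\phi+L_1\Gamma+L_2p_2=0$ in $y$ shows that the Hessian at this point is $-L_1\,\partial_y\Gamma$. So a degenerate critical point occurs only if $p$ is a critical value of $\Xi$.

The map $\Xi$ is $C^1$ between spaces of equal dimension. By Sard's theorem its critical values form a null set. Being locally Lipschitz, it also maps the null set $\{(y,p_2):y\in E\}$ to a null set. Discarding these sets for all charts proves the lemma.
\end{proof}

The symmetry hypothesis is necessary. If $e^{\tau Z}$ preserves $g$ for all $\tau$, with $Z\ne0$, then $\Phi[f](Me^{\tau Z})=\Phi[f](M)$, and every critical point is degenerate for every $f$. Radial images $g$ show in this way that the condition $g\not\equiv0$ in \cite[Theorem 7.4(a)]{SHS} is not sufficient.

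Finally, consider the sampled cost $\frac1N\sum_rf(Mx_r)g(x_r)$ of \cite{SHS}. It corresponds to an atomic measure, to which Section 3 does not apply, but Lemma \ref{generic} still gives a modest improvement. If $n+1$ affinely independent sample points satisfy $g(x_r)\ne0$, the symmetry group is finite. Let $f\in C^2$ have a Hessian that is differentiable outside a null set, and let $E$ be the null set of those $M$ that map a sample point into it. By Lemmas \ref{criterion} and \ref{generic}, for almost every $p$ the iteration (\ref{newton}) then converges locally quadratically at all critical points of the sampled cost.

\end{document}
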